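# SPECTATOR COORDINATES: THE STABLE RISK ORDER OF GAUSSIAN-AFFINE FLOWS

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a preference between two source representations survive when the target gains independent coordinates that neither describes? Under Blackwell's order it always does. We show that it can fail under the order defined by optimal velocity risk on all Gaussian-affine flows, and we determine when it survives. A preference survives every such extension exactly when one additive channel is less noisy than another, with the target in the role of the noise. For a target in $\mathbb R^d$, $d$ extra coordinates expose every tie that can be broken, and $d+1$ expose every preference that can be reversed. Both numbers are sharp for every target whose density is bounded below on some ball. The main tool is a rank constraint on posteriors, whose minors produce representations that tie exactly until one more coordinate is added. For finite targets one coordinate suffices, and the surviving order is the ordinary less noisy order precisely when the support is a Sidon set.

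## 1 Introduction

Conditional flow matching predicts a velocity from a noisy state and side information about the target, called a *report* (Lipman et al., 2023). PROVER (Anonymous, 2027) characterizes when one report has no larger optimal risk than another on every Gaussian-affine flow. That comparison varies the path and fixes the target. Targets also change, for example when two latents are decoded jointly. We consider the mildest change: append *spectator* coordinates, independent of the target and of both reports.

The classical orders ignore spectators. A garbling remains a garbling on a product space, and the less noisy order tensorizes (Blackwell, 1953; Polyanskiy & Wu, 2017). A flow, however, can mix a spectator into the target, where it acts as non-Gaussian noise. Which preferences survive, and how many spectator coordinates must be tried before one can be sure?

We answer both questions. The surviving preferences are the less noisy comparisons of the channels $u\mapsto(u+H,S)$, where $H$ is the target and $S$ the report. In dimension $d$, ties are settled by $d$ spectator coordinates and preferences by $d+1$. Neither bound can be lowered, even for a standard Gaussian target. In particular, two reports can have identical risk on every flow with every $(d-1)$-dimensional spectator, yet each beats the other on some flow once $d$ fair coins are appended.

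**One coin can break a tie.** Let $H,\xi$ be independent fair bits, and put $S_a=H\xi$ and $S_b=(1-H)\xi$. Reflection exchanges the reports, so they tie on every flow for $H$. Append an independent bit $N$ with mean $p$. The optimal squared errors for predicting $H$ from $H+N$ and a report are

$$
\frac{p(1-p)}{2(1+p)}\quad\text{with }S_a,\qquad\qquad \frac{p(1-p)}{2(2-p)}\quad\text{with }S_b. \tag{1.1}
$$

For $0<p<1/2$, report $b$ is better at this task, and hence on some flow for $(H,N)$. If $a$ additionally reveals $H$ with small probability, it wins on every flow for $H$ and still loses on that flow for $(H,N)$.

**From a symmetry to a hierarchy.** Reflection explains only this first step. The higher steps come from a different mechanism: with $m$ spectator coordinates, a certain matrix of posterior expectations has rank at most $d+m+1$. We construct reports whose risk difference detects a violation of this bound.

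## 2 Stable order and spectator dimension

We first identify the stable order, then its ties, and finally prove that the two dimension bounds are sharp. The following objects recur.

| Object | Meaning |
|---|---|
| $H\in L^2(\Omega;\mathbb R^d)$, with law $\mu$ | Target |
| $S_a,S_b$, standard-Borel valued | Reports, each including any shared context |
| $N\in L^2(\Omega;\mathbb R^m)$, independent of $(H,S_a,S_b)$ | Spectator |
| $\nu_S^\circ=\mathcal L(H-\mathbb E(H\mid S)\mid S)$ | Centered posterior, a random measure |

Write $\operatorname{mmse}(T\mid O)=\mathbb E\|T-\mathbb E(T\mid O)\|^2$. The letter $Z$ always denotes an independent standard Gaussian vector.

A *complete flow* for a target $\Xi$ is an absolutely continuous matrix path $(A_t,B_t)$ from $(I,0)$ to $(0,I)$. It is $C^1$ in the interior, has square-integrable derivatives, and has $A_t$ invertible for $t<1$. The risk of a report $S$ is

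$$
\int_0^1\operatorname{mmse}(\dot A_tZ+\dot B_t\Xi\mid A_tZ+B_t\Xi,\,S)\,dt .
$$

We use one result of PROVER, its Theorem 2.1. Report $a$ has no larger risk than $b$ on every complete flow if and only if

$$
\operatorname{mmse}(E\Xi\mid B\Xi+Z,S_a)\le\operatorname{mmse}(E\Xi\mid B\Xi+Z,S_b)\quad\text{for all matrices }E,B. \tag{2.1}
$$

It suffices to take $E$ a row vector and $B=\Lambda^{1/2}$ with $\Lambda\succ0$.

Write $a\succeq_m b$ if this holds for $\Xi=(H,N)$ and every spectator $N$ in $\mathbb R^m$. Thus $\succeq_0$ is PROVER's order, and $\succeq_{m+1}$ implies $\succeq_m$. The *stable order* $a\succeq_\infty b$ requires $a\succeq_m b$ for every $m$. A *tie* $a\sim_m b$ means dominance in both directions.

### 2.1 The target becomes the noise

A channel $W_a$ is *less noisy* than $W_b$ if $D(PW_a\|QW_a)\ge D(PW_b\|QW_b)$ for all input laws $P,Q$ (Körner & Marton, 1977). One report is less noisy than another if this holds for the channels generating them from $H$.

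**Theorem 2.1 (Stable flow-risk order).** *The following are equivalent:*

- *(i) $a\succeq_\infty b$;*
- *(ii) $a\succeq_{d+1}b$;*
- *(iii) for every random vector $U\in\mathbb R^d$ and real $T\in L^2$ with $(U,T)$ independent of $(H,S_a,S_b)$,*
$$
\operatorname{mmse}(T\mid U+H,S_a)\le\operatorname{mmse}(T\mid U+H,S_b); \tag{2.2}
$$
- *(iv) the channel $u\mapsto(u+H,S_a)$ is less noisy than the channel $u\mapsto(u+H,S_b)$.*

In (iv) the report is the receiver's knowledge of the noise. The count $d+1$ comes from (iii): $d$ coordinates carry the input $U$, and one carries the quantity $T$ to be predicted (section A.2).

### 2.2 An exact counterpart for ties

**Theorem 2.2 (Stable ties).** *The following are equivalent:*

- *(i) $a\sim_\infty b$;*
- *(ii) $a\sim_d b$;*
- *(iii) the random measures $\nu^\circ_{S_a}$ and $\nu^\circ_{S_b}$ have the same law.*

The risks with $d$ spectator coordinates therefore determine everything about the posteriors except their locations. The proof integrates the risks into entropies and extracts all autocorrelations of the smoothed posterior (section A.3).

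### 2.3 Every coordinate up to the threshold matters

**Theorem 2.3 (Sharp spectator dimensions).** *Suppose $\mu$ dominates a positive multiple of Lebesgue measure on some ball in $\mathbb R^d$.*

- *(a) For each $0\le m<d$ there are reports with $a\sim_m b$ such that, when $N$ consists of $m+1$ independent fair signs, each report is strictly better than the other on some complete flow for $(H,N)$.*
- *(b) There are finite-valued reports with $a\succeq_d b$ and $a\not\succeq_{d+1}b$.*

*Hence $\succeq_0,\dots,\succeq_{d+1}$ are pairwise distinct on the reports of $H$, and so are $\sim_0,\dots,\sim_d$.*

Let $q(h)$ be the likelihood of $H=h$ after a Gaussian observation of $(H,N)$. The $2d+1$ functions $q$, $h_iq$ and $\partial_iq$ span at most $d+m+1$ dimensions. Integration by parts turns this into a rank bound on $x=\mathbb E(\Psi(H)\mid Y)$, where $Y$ is the observation and $\Psi$ is a fixed matrix-valued function.

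We then build reports whose error difference in predicting any $T$ is proportional to

$$
\mathbb E\,D^2f(x)[w,w],\qquad w=\operatorname{Cov}(T,\Psi(H)\mid Y), \tag{2.3}
$$

for a function $f$ that we design. For (a), $f$ vanishes to fourth order on the matrices satisfying the rank bound, so the tie is exact.

At $m=d$ the bound on $x$ is vacuous, but one constraint still links $w$ to $x$. For (b), $f$ is convex in every direction that this constraint allows, and concave along a test that violates it (sections A.4 and A.5).

## 3 Consequences for report choice

**Stable preferences can be combined.** Suppose $a\succeq_\infty b$ for $H$ and $a'\succeq_\infty b'$ in an independent experiment with target $H'$. Then $(a,a')\succeq_\infty(b,b')$ for $(H,H')$. Indeed, given $S_{a'}$, the vector $(H',N)$ is a spectator for $H$, so $(a,a')$ dominates $(b,a')$. Conditioning on $S_b$ gives the second exchange. Conversely, a preference that survives products even with uninformative reports is stable by definition.

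**Changing the base distribution is a weaker test.** Replace the Gaussian base of a flow by any independent $U\in L^2(\Omega;\mathbb R^d)$. The state and velocity are linear in $(H,U)$. By (2.1) and lemma A.1(c), the report $a$ of theorem 2.3(b) is no worse than $b$ on every such flow, from every base law. Its preference is nevertheless unstable. In channel terms, one additive channel with side information can have no larger input-error covariance than another for every square-integrable input, without being less noisy.

**Translation explains stable comparisons beyond the less noisy order.** PROVER compares erased versions of $\mathbf 1\{H=1\}$ and $\mathbf 1\{H=-1\}$ for $H$ uniform on $\{-1,0,1\}$, using reflection. Unlike the tie in (1.1), that comparison is stable. The two indicators have the same law of centered posterior, so theorem 2.2 applies at equal erasure rates, and further erasure is a garbling. Yet neither report is less noisy than the other, since each separates two values that the other merges. Up to limits, moving posteriors accounts for all such examples.

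**Proposition 3.1 (Less noisy up to translation).** *Less noisy reports dominate stably. For bounded $H$, $a\succeq_\infty b$ holds if and only if there are bounded targets $H_n\in\mathbb R^d$ with reports $a_n$ less noisy than $b_n$, whose centered-posterior laws converge in total variation to those of $a$ and $b$.*

### 3.1 Finite targets need one coordinate

A set $\mathcal A\subset\mathbb R^d$ is *Sidon* if each nonzero vector has at most one representation $h-h'$ with $h,h'\in\mathcal A$.

**Theorem 3.2 (Finite targets).** *Let $H$ be nonconstant with finite support $\mathcal A$.*

- *(a) The orders $\succeq_1$ and $\succeq_\infty$ coincide, and they differ from $\succeq_0$.*
- *(b) They coincide with the less noisy order on all reports of $H$ if and only if $\mathcal A$ is Sidon.*

One-hot token embeddings form a Sidon set, and so does almost every finite sample from a density. For these targets, one spectator coordinate turns the flow order into exactly the less noisy order. The support $\{-1,0,1\}$ is not Sidon, which is what permits the example above.

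## 4 Related work

PROVER (Anonymous, 2027) introduces the flow order and proves (2.1) for a fixed target. It does not consider extensions of the target. The less noisy order is due to Körner & Marton (1977). Van Dijk (1997) characterizes it by concavity, which is the source of the Hessian viewpoint in (2.3). Makur & Polyanskiy (2018) give its $\chi^2$ form and study additive channels on finite groups. The equivalence of (iii) and (iv) in theorem 2.1 restates their criterion. The new statements are the identification with stable flow risk, the dimension thresholds and the Sidon criterion.

The closest structural precedent is complete positivity. A map on $n\times n$ matrices is completely positive once it is $n$-positive, and $n-1$ does not suffice (Choi, 1972; 1975). Shmaya (2005) shows that an independent environment matters when comparing quantum information structures, and notes that it is superfluous classically. Theorem 2.3 exhibits a strict hierarchy of this kind for classical quadratic prediction. Pomatto et al. (2020) study an effect in the opposite direction, in which independent noise creates stochastic dominance between gambles.

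Guo et al. (2011) conjectured that the scalar MMSE curve determines a law up to translation and reflection. Lara Benitez (2026) disproves this. Our ties concern averages over posteriors and do not bear on that conjecture. They hold for bounded targets, at every matrix precision, and under arbitrary additional noise in any $d-1$ directions.

Three standard devices enter the proofs: identification by higher autocorrelations (Adler & Konheim, 1962), a small rapid oscillation in the manner of Nash (1954), and Følner averaging. That Sidon sets permit exact recovery from a sum is classical; Woo (2026) gives an entropic stability version.

## 5 Conclusion

A flow preference survives all independent extensions of the target exactly when the associated additive channels are ordered by noisiness. For targets with a density bounded below on a ball, exactly $d$ spectator coordinates settle ties and exactly $d+1$ settle preferences. These results concern optimal risks and flows that mix the two blocks of coordinates. The constructions give exact signs, but no useful lower bound on the size of a reversal.

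## A Proofs of the stable order and its thresholds

Throughout, $\gamma$ is the standard Gaussian density and $\eta(s)=(1+s)\log(1+s)$. For $k\ge2$,

$$
\eta^{(k)}(s)=(-1)^k(k-2)!\,(1+s)^{1-k}.
$$

We use the I-MMSE identity of Guo et al. (2005), applied conditionally on a report. For a square-integrable vector $G$,

$$
I(G;\sqrt\lambda\,G+Z\mid S)=\frac12\int_0^\lambda\operatorname{mmse}(G\mid\sqrt s\,G+Z,S)\,ds. \tag{A.1}
$$

### A.1 Continuity and the less noisy order

**Lemma A.1 (Continuity of the error).**

- *(a) The map $T\mapsto\operatorname{mmse}(T\mid O)^{1/2}$ is 1-Lipschitz on $L^2$.*
- *(b) For $|T|\le C$, the error is $4C^2$-Lipschitz in the law of $(T,O)$ under total variation distance.*
- *(c) As $\epsilon\to0$, $\operatorname{mmse}(T\mid Y+\epsilon Z,S)\to\operatorname{mmse}(T\mid Y,S)$.*

*Proof.* The quantity in (a) is a distance to a subspace. In (b), predictors may be restricted to $[-C,C]$, so every loss lies in $[0,4C^2]$. In (c), noise cannot reduce the error. For the reverse limit, give the report space a Polish topology and approximate $\mathbb E(T\mid Y,S)$ in $L^2$ by a bounded continuous function. Evaluate it at $(Y+\epsilon Z,S)$ and use dominated convergence. □

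**Lemma A.2 (Error form of the less noisy order).** *A channel $W_a$ is less noisy than $W_b$ if and only if their outputs satisfy $\operatorname{mmse}(T\mid O_a)\le\operatorname{mmse}(T\mid O_b)$ for every joint law of the input $U$ and a real $T\in L^2$. It suffices to take $T$ a bounded function of $U$.*

*Proof.* Replacing $T$ by $\mathbb E(T\mid U)$ lowers both errors by the same amount. With lemma A.1(a), this proves the last sentence.

Theorem 1 of Makur & Polyanskiy (2018) states, for arbitrary Markov kernels, that $W_a$ is less noisy than $W_b$ exactly when $\chi^2(PW_a\|QW_a)\ge\chi^2(PW_b\|QW_b)$ for all $P,Q$. If $U\sim Q$ and $T=(dP/dQ)(U)$ is bounded, then

$$
\chi^2(PW\|QW)=\operatorname{Var}T-\operatorname{mmse}(T\mid O).
$$

Every bounded function is an affine function of a bounded density, which gives necessity. For sufficiency, apply the identity with $Q_s=(1-s)Q+sP$, for which $dP/dQ_s\le1/s$. Convexity and Fatou's lemma give $\chi^2(PW\|Q_sW)\to\chi^2(PW\|QW)$ as $s\downarrow0$. □

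### A.2 The stable order

*Proof of theorem 2.1.* Clearly (i) implies (ii), and lemma A.2 equates (iii) and (iv).

Assume (ii). For bounded $U,T$, take $N=(U,T)$. Apply (2.1) to the prediction of $T$ from $(H+U)/\epsilon+Z$. Lemma A.1(c) gives (2.2). Part (b) of that lemma removes the bound on $U$, and part (a) removes the bound on $T$.

Assume (iii), and fix a spectator $N$ and $\Lambda\succ0$. Observing $\Lambda^{1/2}\Xi+Z$ is equivalent to observing

$$
\Xi+\Lambda^{-1/2}Z=(H+U,\,V),
$$

where $(U,V,N)$ is independent of $(H,S_a,S_b)$. A linear target decomposes as

$$
v_1^\top H+v_2^\top N=v_1^\top(H+U)+T,\qquad T=v_2^\top N-v_1^\top U .
$$

The first term is observed. Apply (2.2) to the conditional law of $(U,T)$ given $V$, and average over $V$. This proves (2.1), and hence (i). □

Subtracting the known vector $\mathbb E(H\mid S)$ from the observation gives

$$
\operatorname{mmse}(T\mid U+H,S)=\mathbb E\,\mathcal F(\nu_S^\circ), \tag{A.2}
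$$

where $\mathcal F(\nu)=\operatorname{mmse}(T\mid U+H')$ for an independent $H'\sim\nu$. The function $\mathcal F$ is bounded by $\mathbb ET^2$. It is measurable because it is an infimum, over bounded continuous predictors, of weakly continuous functions.

*Proof of proposition 3.1.* Given $U+H$, each report is still generated from $H$ by its own channel, conditionally independently of $T$. Lemma A.2, applied to the conditional law of $(H,T)$, shows that less noisy reports satisfy (2.2). By (A.2), that inequality passes to total-variation limits of centered-posterior laws.

Conversely, suppose $a\succeq_\infty b$. Take an independent $H_n$ uniform on $[-n,n]^d$, with reports $(H-H_n,S_a)$ and $(H-H_n,S_b)$. The first is less noisy by theorem 2.1(iv). With probability tending to one, the observed value $y$ of $H-H_n$ satisfies $\operatorname{supp}\mu-y\subset[-n,n]^d$. On that event, the posterior of $H_n$ is a translate of the posterior of $H$ given $S$. □

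### A.3 Ties and autocorrelations

*Proof of theorem 2.2.* Equation (A.2) and theorem 2.1 show that (iii) implies (i), which implies (ii).

Assume (ii). Let $k_S$ be the conditional density of $H+Z$ given $S$. It is continuous and lies in $(0,1)$. Use a square-integrable $U\in\mathbb R^d$ as the spectator. By (2.1) and (A.1) with $G=H+U$, the conditional differential entropy of $H+U+Z$ is the same for both reports. After rescaling the total mass, it follows that

$$
\mathcal E_S(p)=\mathbb E\int(p*k_S)\log(p*k_S)
$$

is the same for both reports whenever $p$ is a finite positive measure with finite second moment.

Fix points $z_1,\dots,z_n$, not necessarily distinct, and $\epsilon_i\ge0$ with $\sum_i\epsilon_i<1$. For $L\ge1$ put

$$
p_L(du)=e^{-|u|^2/L}du,\qquad P_L=p_L*k_S,\qquad F(y)=\sum_i\epsilon_ik_S(y+z_i).
$$

The difference $\mathcal E_S(p_L+\sum_i\epsilon_i\delta_{-z_i})-\mathcal E_S(p_L)$ has integrand

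$$
(P_L+F)\log(P_L+F)-P_L\log P_L .
$$

Since $P_L\uparrow1$, this converges to $\eta(F)$. Its absolute value is at most $F(2-\log P_L)$, and Jensen's inequality gives

$$
0\le-\log P_L(y)\le\int|y-u|^2k_S(u)\,du .
$$

The resulting bound is integrable because $H\in L^2$. Hence $\mathbb E\int\eta(F)$ is the same for both reports.

Its power series converges absolutely for $\sum_i|\epsilon_i|<1$. Comparing coefficients of $\epsilon_1\cdots\epsilon_n$ shows that both reports have the same autocorrelations

$$
\mathbb E\int\prod_{i=1}^nk_S(y+z_i)\,dy\qquad(n\ge2). \tag{A.3}
$$

Define the random density $\widetilde k_S(z)=k_S(H+Z+z)$. Its mixed moments are

$$
\mathbb E\prod_i\widetilde k_S(z_i)=\mathbb E\int k_S(y)\prod_ik_S(y+z_i)\,dy,
$$

which have the form (A.3). Since $\widetilde k_S$ is bounded and continuous, they determine its law. Centering $\widetilde k_S$ gives $\nu_S^\circ*\gamma$. Convolution with $\gamma$ is a continuous injection on the Polish space of probability measures, so it has a Borel inverse on its image. This proves (iii). □

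### A.4 The rank constraint and prescribed risk differences

It suffices to prove theorem 2.3 for $H$ uniform on the cube $\mathsf C=(0,2\pi)^d$. Indeed, (2.1) is invariant under invertible affine changes of $H$, so we may assume $\mu\ge\vartheta\operatorname{Unif}(\mathsf C)$ for some $\vartheta>0$. Represent $\mu$ as a mixture with this uniform component. On that component use the reports constructed below, and otherwise let both output a null symbol. Every error difference is multiplied by $\vartheta$.

From now until section A.6, $H$ is uniform on $\mathsf C$. Let $\mathcal V$ be a space of real-analytic functions on $\mathbb R^d$ with basis $e_1,\dots,e_R$, to be chosen later. Fix a nonzero $\zeta\in C_c^\infty(\mathsf C)$ with $\zeta\ge0$, and put

$$
\phi=\zeta\,(e_1,\dots,e_R)^\top,\qquad \mathsf Lq=\mathbb E[\phi(H)q(H)].
$$

The map $\mathsf L$ is injective on $\mathcal V$, because its matrix is a positive definite Gram matrix. Define

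$$
\Psi=[\,\phi,\ h_1\phi,\dots,h_d\phi,\ -\partial_1\phi,\dots,-\partial_d\phi\,],
$$

with values in $\mathbb M=\mathbb R^{R\times(2d+1)}$. For smooth $q$, integration by parts gives

$$
\mathbb E[\Psi(H)q(H)]=[\,\mathsf Lq,\ \mathsf L(h_1q),\dots,\mathsf L(h_dq),\ \mathsf L(\partial_1q),\dots,\mathsf L(\partial_dq)\,]. \tag{A.4}
$$

For an observation $Y$ and a real $T\in L^2$, write

$$
\bar x=\mathbb E\Psi(H),\qquad x=\mathbb E(\Psi(H)\mid Y),\qquad w=\operatorname{Cov}(T,\Psi(H)\mid Y).
$$

A subscript $0$ denotes the first column of a matrix in $\mathbb M$.

**Lemma A.3 (Rank constraint).** *Let $N\in\mathbb R^m$ be a spectator, $Y=\Lambda^{1/2}\Xi+Z$ with $\Lambda\succ0$, and $T$ linear in $\Xi=(H,N)$. Then, almost surely,*

$$
\operatorname{rank}[\,x,\ w_0\,]\le d+m+1 .
$$

*Proof.* Fix $Y=y$ and put $\Gamma(h,n)=\gamma(y-\Lambda^{1/2}(h,n))$. Let $\mathcal U$ consist of the functions

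$$
h\longmapsto\mathbb E[\ell(h,N)\Gamma(h,N)],\qquad \ell\text{ affine on }\mathbb R^{d+m}.
$$

Then $\dim\mathcal U\le d+m+1$. The likelihood $q(h)=\mathbb E\,\Gamma(h,N)$ and each $h_iq$ lie in $\mathcal U$. So does each $\partial_iq$, because $\partial_{h_i}\log\Gamma$ is affine. By Bayes' rule and (A.4), every column of $x$ lies in $\mathsf L\mathcal U$. Finally, $T-\mathbb E(T\mid Y=y)$ is affine in $(H,N)$, so $w_0\in\mathsf L\mathcal U$. □

Give $\mathbb M$ any inner product, and let $\kappa=\sup|\Psi|$. Let $K$ and $\mathcal B$ be the closed balls about zero of radii $\kappa$ and $1/(2\kappa)$. For a finite signed measure $\sigma$ on $\mathcal B$, define near $K$

$$
f_\sigma(x)=\int\eta(\langle\theta,x\rangle)\,\sigma(d\theta).
$$

Call $\sigma$ *balanced* if $\int\theta\,\sigma(d\theta)=0$.

**Lemma A.4 (Reports with a prescribed Hessian).** *For every balanced $\sigma$ there are reports and a constant $c>0$ such that*

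$$
\operatorname{mmse}(T\mid Y,S_b)-\operatorname{mmse}(T\mid Y,S_a)=c\,\mathbb E\,D^2f_\sigma(x)[w,w], \tag{A.5}
$$

$$
I(S_a;Y)-I(S_b;Y)=c\,\{\mathbb Ef_\sigma(x)-f_\sigma(\bar x)\}, \tag{A.6}
$$

*whenever $(T,Y)$ is conditionally independent of the reports given $H$. The reports are finite-valued if $\sigma$ has finite support. The Hessian of any smooth function is a uniform limit on $K$ of Hessians $D^2f_\sigma$ with $\sigma$ balanced and finitely supported.*

*Proof.* A centered probability measure $\pi$ on $\mathcal B$ defines a report by

$$
\Pr(S\in d\theta\mid H)=(1+\langle\theta,\Psi(H)\rangle)\,\pi(d\theta).
$$

Given $Y$, its density with respect to $\pi$ is $1+\langle\theta,x\rangle$, and

$$
\mathbb E(T\mid Y,S=\theta)-\mathbb E(T\mid Y)=\frac{\langle\theta,w\rangle}{1+\langle\theta,x\rangle}.
$$

The report therefore lowers the error by

$$
\mathbb E\int\frac{\langle\theta,w\rangle^2}{1+\langle\theta,x\rangle}\,\pi(d\theta)=\mathbb E\,D^2f_\pi(x)[w,w].
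$$

The same densities give $I(S;Y)=\mathbb Ef_\pi(x)-f_\pi(\bar x)$.

Write $\sigma=\sigma_+-\sigma_-$, and let $\check\sigma_+$ be the reflection of $\sigma_+$ through zero. For small $c$, complete $c(\sigma_++\check\sigma_+)$ and $c(\sigma_-+\check\sigma_+)$ to probability measures $\pi_a,\pi_b$ by adding mass at zero. Both are centered, and $f_{\pi_a}-f_{\pi_b}=cf_\sigma$. This proves (A.5) and (A.6).

In orthonormal coordinates, every multi-index $\mathbf j$ with $|\mathbf j|\ge2$ satisfies

$$
\partial_\theta^{\mathbf j}\,\eta(\langle\theta,x\rangle)\big|_{\theta=0}=\eta^{(|\mathbf j|)}(0)\,x^{\mathbf j},
$$

with a nonzero coefficient. The corresponding forward difference quotients converge in $C^2(K)$. Each equals $f_\sigma$ for a finitely supported $\sigma$, which is balanced because differences of order at least two annihilate linear functions. Polynomials are dense in $C^2(K)$, and affine terms have zero Hessian. □

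### A.5 Sharpness of both thresholds

*Proof of theorem 2.3(a).* Put $r=d+m+2$, so $r\le2d+1$. Let $N$ be uniform on $\{\pm1\}^{m+1}$, and let $\Lambda\succ0$ be the matrix of the quadratic form

$$
2|h|^2+2|n|^2+2\sum_{j\le m+1}h_jn_j .
$$

At the observation $\Lambda^{1/2}\Xi+Z=0$, the likelihood of $H$ is proportional to

$$
q_\star(h)=e^{-|h|^2}\prod_{j\le m+1}\cosh h_j .
$$

Choose $\mathcal V=\operatorname{span}\{q_\star,h_iq_\star,\partial_iq_\star:i\le d\}$. It equals $q_\star$ times the span of $1,h_1,\dots,h_d,\tanh h_1,\dots,\tanh h_{m+1}$, so it has dimension $r$.

*The tie.* Use the Frobenius inner product. Let $\mathsf P(x)$ be the sum of the fourth powers of all $r\times r$ minors of $x$. It is homogeneous of degree $k=4r$. Take a smooth probability density $\rho$ supported in the interior of $\mathcal B$, and set

$$
\sigma(d\theta)=\{\mathsf P(-\partial_\theta)\rho\}(\theta)\,d\theta .
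$$

Integration by parts shows that $\sigma$ is balanced and that

$$
f_\sigma(x)=(k-2)!\;\mathsf P(x)\int(1+\langle\theta,x\rangle)^{1-k}\rho(\theta)\,d\theta . \tag{A.7}
$$

On $K$, this function is positive at matrices of rank $r$. At matrices of smaller rank it vanishes together with its Hessian. Lemma A.3 and (A.5) therefore give $a\sim_m b$.

*Breaking it in both directions.* With the $m+1$ signs above, put $Y_\lambda=\sqrt\lambda\,\Lambda^{1/2}\Xi+Z$ and $x_\lambda=\mathbb E(\Psi(H)\mid Y_\lambda)$. The last $d$ columns of $\bar x$ vanish, so $f_\sigma(\bar x)=0$. By (A.6),

$$
J(\lambda):=I(S_a;Y_\lambda)-I(S_b;Y_\lambda)=c\,\mathbb Ef_\sigma(x_\lambda).
$$

By (A.4), $x_1$ has rank $r$ at $Y_1=0$, and hence on a neighborhood of that point. Thus $J(1)>0=J(0)$.

As $\lambda\to\infty$, lemma A.1(c) gives $x_\lambda\to\Psi(H)$ in $L^2$. The first $d+1$ columns of $\Psi(H)$ are parallel, so its rank is at most $d+1<r$. Hence $J(\lambda)\to0$.

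Since $I(S;Y_\lambda)=I(\Xi;Y_\lambda)-I(\Xi;Y_\lambda\mid S)$, identity (A.1) gives

$$
J(\lambda)=\frac12\int_0^\lambda\{\operatorname{mmse}(\Lambda^{1/2}\Xi\mid Y_s,S_b)-\operatorname{mmse}(\Lambda^{1/2}\Xi\mid Y_s,S_a)\}\,ds .
$$

The integrand must take both signs. So (2.1) fails in both directions, and each report wins strictly on some complete flow. □

*Proof of theorem 2.3(b).* Let $\mathcal V$ be spanned by the products of a function in $\{1,h_1,\dots,h_d\}$ with a function in $\{1,\cos h_j,\sin h_j:j\le d\}$.

*A periodic test.* Put $\alpha=1/(2d)$ and $p(u)=1+\alpha\sum_j\cos u_j$, so $p\ge1/2$. Let $U$ have density proportional to $p$ on $[0,2\pi L]^d$, and set

$$
T=\frac{\cos U_1}{p(U)},\qquad Y=U+H .
$$

With probability $1-O(1/L)$, $Y$ lies in $[2\pi,2\pi L]^d$. At such a value $y$, the posterior density of $H$ relative to its prior is $q_y(h)=p(y-h)$, and $\mathbb E(T\mid Y=y)=0$. Therefore

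$$
x(y)=\bar x+\alpha\sum_jg_j(y_j),\qquad w(y)=g_1(y_1), \tag{A.8}
$$

where $g_j(z)=\mathbb E[\Psi(H)\cos(z-H_j)]$. Use (A.8) to define $x(y)$ and $w(y)$ for all $y\in\mathbb R^d$.

The $2d+2$ functions $q_y$, $h_iq_y$, $\partial_iq_y$ and $\cos(y_1-h_1)$ belong to $\mathcal V$ and are linearly independent. In a linear relation on $\mathbb R^d$, the coefficients of $h_iq_y$ vanish because all other terms are bounded. Averaging over a period removes $q_y$. The remaining sines and the cosine are orthogonal. By (A.4),

$$
\operatorname{rank}[\,x(y),\ w_0(y)\,]=2d+2\qquad\text{for every }y. \tag{A.9}
$$

*A function concave along this test.* The $2d$ matrices $g_j(0),g_j(\pi/2)$ have linearly independent first columns. Choose the inner product on $\mathbb M$ to make them orthonormal. Let $\Pi$ be the orthogonal projection onto the span of $g_1(0)$ and $g_1(\pi/2)$. Put

$$
s(x)=|\Pi(x-\bar x)|-\alpha,\qquad \mathbb T=\{x(y):y\in\mathbb R^d\}.
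$$

On $\{s>-\alpha\}$ the function $s$ is smooth and $|\nabla s|=1$. On the compact torus $\mathbb T\subset K$ we have $s=0$ and $\nabla s(x(y))=w(y)$.

Choose a smooth $\chi:\mathbb M\to[0,1]$, compactly supported in $\{s>-\alpha\}$, that equals one exactly on $\mathbb T$. Consider the compact set

$$
\mathcal Z=\{(x,v)\in K\times\mathbb M:\ |v|=1,\ \operatorname{rank}[\,x,\ v_0\,]\le2d+1\}.
$$

For unit $v$, the continuous function $\chi(x)\langle\nabla s(x),v\rangle^2$ is at most one. Equality holds only at the pairs $(x(y),\pm w(y))$, which lie outside $\mathcal Z$ by (A.9). Its maximum $\tau$ on $\mathcal Z$ is therefore less than one. Choose $\beta>1$ with $\beta\tau<1$, and define

$$
f(x)=\tfrac12|x|^2+\beta\epsilon^2\chi(x)\cos\{s(x)/\epsilon\}.
$$

Uniformly in $x$ and unit $v$,

$$
D^2f(x)[v,v]=1-\beta\chi(x)\cos\{s(x)/\epsilon\}\,\langle\nabla s(x),v\rangle^2+O(\epsilon).
$$

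This is at least $1-\beta\tau-O(\epsilon)$ on $\mathcal Z$, and it equals $1-\beta+O(\epsilon)$ at $(x(y),w(y))$. Fix $\epsilon$ small. Lemma A.4 then supplies a finitely supported balanced $\sigma$ and $\delta>0$ with

$$
D^2f_\sigma(x)[v,v]\ge\delta\ \text{ on }\mathcal Z,\qquad D^2f_\sigma(x(y))[w(y),w(y)]\le-\delta\ \text{ for all }y .
$$

*The comparison.* Take the finite-valued reports of $\sigma$. For a task of lemma A.3 with $m=d$, either $w=0$ or $(x,w/|w|)\in\mathcal Z$. Hence (A.5) is nonnegative, and $a\succeq_d b$.

For the periodic test, the integrand in (A.5) is bounded uniformly in $L$, because $|T|\le2$. It is at most $-\delta$ with probability $1-O(1/L)$. For large $L$ this violates (2.2), so theorem 2.1 gives $a\not\succeq_{d+1}b$. □

### A.6 Finite targets

For a positive measure $\omega\le\mu$, let $S^\omega$ output a blank with probability $\omega(\{H\})/\mu(\{H\})$, and otherwise reveal $H$. The blank has probability $\omega(\mathcal A)$ and posterior proportional to $\omega$.

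*Proof of theorem 3.2(a).* Assume $a\succeq_1b$. By lemma A.1(a), it suffices to prove (2.2) for bounded $T$.

First let $U$ be finite-valued. Choose a linear form $\ell$ that is injective on the finite range of $Y=U+H$. Put

$$
N=\ell(U)+\epsilon^2T,\qquad G=\ell(H)+N=\ell(Y)+\epsilon^2T,\qquad O=G+\epsilon Z .
$$

By (2.1), $a$ is no worse than $b$ at predicting $G/\epsilon^2$ from $O$. Let $\widehat\ell(O)$ be the possible value of $\ell(Y)$ nearest to $O$. It is wrong with probability $O(e^{-c/\epsilon^2})$ for some $c>0$. Thus $(G-\widehat\ell(O))/\epsilon^2\to T$ in $L^2$.

Deleting $\epsilon^2T$ from $O$ changes the law of $(T,O,S)$ by at most a constant times $\epsilon$ in total variation. The three parts of lemma A.1 now give

$$
\operatorname{mmse}(G/\epsilon^2\mid O,S)\longrightarrow\operatorname{mmse}(T\mid Y,S),
$$

which proves (2.2) in this case.

For general $U$, let $V=\sum_{h\in\mathcal A}J_h\,h$, with independent $J_h$ uniform on $\{1,\dots,n\}$. Given $U+V$, the vector $U$ is finite-valued. So (2.2) holds when both predictors also observe $U+V$, or equivalently $V-H$. For each $h\in\mathcal A$, the laws of $V-h$ and $V$ are within $1/n$ in total variation. Since $V$ is independent of $(T,Y,S)$, lemma A.1(b) removes the extra observation as $n\to\infty$. Hence $a\succeq_\infty b$.

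Finally, take distinct $h,h'\in\mathcal A$ and small $\epsilon>0$. Compare the reports $S^\omega$ for $\omega=\epsilon(\delta_h+2\delta_{h'})$ and $\omega=\epsilon(2\delta_h+\delta_{h'})$. Their centered posteriors at the blank are distinct reflections of each other. Symmetry of $Z$ gives $a\sim_0b$, while theorem 2.2 excludes $a\sim_\infty b$. □

*Proof of theorem 3.2(b).* Less noisy reports dominate stably by proposition 3.1. Suppose $\mathcal A$ is Sidon and $a\succeq_\infty b$. Fix a law $P$ and a real function $g$ on $\mathcal A$. Draw an independent $H'$ with

$$
\Pr(H'=h)=c\,P(\{h\})/\mu(\{h\}),
$$

where $c>0$ normalizes. Put $U=-H'$ and $T=g(H')$.

Every nonzero value of $H-H'$ determines $H'$ and contributes no error. The value zero has probability $c$, and on that event $H=H'$ has law $P$. Thus

$$
\operatorname{mmse}(T\mid U+H,S)=c\,\operatorname{mmse}_{H\sim P}(g(H)\mid S).
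$$

Inequality (2.2) and lemma A.2 show that $a$ is less noisy than $b$.

If $\mathcal A$ is not Sidon, it contains distinct two-point sets $\{h_1,h_1'\}$ and $\{h_2,h_2'\}$ that are translates. Let $S_a,S_b$ be the reports $S^\omega$ for $\omega=\epsilon(\delta_{h_1}+\delta_{h_1'})$ and $\omega=\epsilon(\delta_{h_2}+\delta_{h_2'})$. Their centered posteriors have the same law, so $a\sim_\infty b$.

Now take an input uniform on $\{h_1,h_1'\}$. Report $b$ blanks at most one of these two values and therefore identifies the input. Report $a$ blanks both with positive probability. Hence $a$ is not less noisy than $b$. □
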